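# When Few Arms Compete: Combinatorial Gaussian Process Bandits from $C\sqrt N$ to $C+\sqrt N$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial bandit with Gaussian Process (GP) payoffs, the arms form $C$ subsets, each governed by its own GP, and the learner plays up to $K$ arms in each of $N$ rounds. Accabi et al. (2018) give a regret bound of $\tilde{\mathcal O}(C\sqrt N)$ for the squared exponential kernel. Their bound and the later ones scale with the information gain, and so grow faster than $\sqrt N$ for Matérn kernels. We show that, with an exact oracle, the information gain can be removed from the leading term. If the reward is monotone in the observed payoffs and at most one arm per subset is played, GCB-UCB has regret $\tilde{\mathcal O}(C+\sqrt N)$ for the squared exponential kernel, for every $K$. This rate is optimal. For bounded $K$ it also holds for every Matérn kernel. If only the expected reward is monotone, a new algorithm attains the same rate for bounded $K$ and fixed confidence, and we prove that a polynomial dependence on $K$ is unavoidable.

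## 1. Introduction

In a Multi-Armed Bandit problem, a learner repeatedly picks an arm and tries to do almost as well as if the expected payoffs were known. In the combinatorial version, CMAB (Chen et al., 2013), she picks a feasible set of arms, called a *super-arm*, and observes the payoff of each of its members. The reward is a known, possibly nonlinear, function of these payoffs.

When the arms are numerous, as in the choice of bids and budgets for advertising subcampaigns (Nuara et al., 2018), learning must rely on correlation. Accabi et al. (2018) model it with one GP for each of $C$ subsets of arms. They bound the regret of their GCB algorithm by $\tilde{\mathcal O}(\sqrt{CN\sum_i\gamma_i})$, where $\gamma_i$ is the maximum information gain of subset $i$. Later analyses (Nika et al., 2025; Sandberg et al., 2025) also multiply $\sqrt N$ by the square root of the information gain of the whole arm set. Such bounds pay for learning every region accurately.

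In this paper we show that, under the prior, few regions need to be learned accurately. Raising the payoffs on a few regions barely changes their prior probability, while the optimal super-arm has a bounded total sensitivity to its arms. It is therefore unlikely that many regions could each improve the optimum. We obtain three results.

- For rewards monotone in the observed payoffs, the leading term of the regret of GCB-UCB contains neither $C$ nor the information gain (Theorem 1).
- Under the original reward assumptions alone, the same holds for Anchored GCB, a variant that penalizes arms far from a previously played super-arm (Theorem 2).
- The dependence on $C$ and $N$ is optimal. Under the original assumptions, the information gain rate returns when the super-arms are large (Theorem 3).

## 2. The GP-CMAB Setting

The set $\mathcal D$ of $M$ arms is the disjoint union of nonempty sets $\mathcal D_1,\dots,\mathcal D_C$, each contained in its own copy of $[0,1]^d$. The expected payoffs $\mu\in\mathbb R^{\mathcal D}$ are drawn from independent centered GPs, one per subset. At round $t\le N$ the learner plays $S_t\in\mathcal S\subseteq2^{\mathcal D}$. For each $a\in S_t$ she observes $\mu(a)+\varepsilon_t(a)$, with independent $\mathcal N(0,\sigma^2)$ noise, and she earns a function $f$ of these payoffs. For $x\in\mathbb R^{\mathcal D}$, let

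$$r_x(S):=\mathbb E\,f\big(S,\{x(a)+\varepsilon(a)\}_{a\in S}\big),\qquad r_x^*:=\max_{S\in\mathcal S}r_x(S).$$

Note that $r_x(S)$ depends only on the restriction $x_S$. The assumptions of Accabi et al. (2018) are the following.

**Assumption 1 (Monotonicity)** *For every $S$, the map $x\mapsto r_x(S)$ is non-decreasing in each coordinate.*

**Assumption 2 (Lipschitz continuity)** *For all $S,x,x'$, we have $|r_x(S)-r_{x'}(S)|\le\Lambda\|x-x'\|_\infty$.*

Our first theorem uses a stronger form of Assumption 1. It covers, for example, nonnegatively weighted sums, capped sums, minima and maxima.

**Assumption 3 (Monotone realized reward)** *For every $S$, the function $f(S,\cdot)$ is non-decreasing in each payoff.*

Unless stated otherwise, $\mathsf{Oracle}(x)$ returns an arbitrary exact maximizer of $r_x$, and the regret is

$$\mathcal R_N:=\sum_{t=1}^N\big(r^*_\mu-r_\mu(S_t)\big).$$

We set $K:=\max_S|S|$ and $K_0:=\max_{S,i}|S\cap\mathcal D_i|$. In the advertising application, $K_0=1$.

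Probabilities refer to both the prior and the noise. Given $\delta\in(0,1)$, let $\ell:=\log(8NM/\delta)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$, $\sigma$ and the kernel. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ also hide powers of $\ell$.

## 3. Gaussian Processes and Information Gain

All the GPs have the same kernel $k$, with $k(a,a)=1$. It is either squared exponential (SE) or Matérn with any smoothness $\nu>0$. Define

$$p:=\begin{cases}0&\text{SE},\\ d/\nu&\text{Matérn},\end{cases}\qquad\Phi:=\min\Big\{N,\;C^{\frac1{2+p}}N^{\frac{1+p}{2+p}}\Big\}.$$

The information gain of a set of observations with Gram matrix $\mathbf K$ is $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K)$. We call $\Phi$ the *information gain rate*, since it is what a sharp use of this quantity gives (Appendix A.1). The posterior mean and standard deviation after round $t$ are $\hat\mu_t$ and $\hat\sigma_t$.

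We also need local perturbations of $\mu$. Let $\Sigma$ be its covariance and let $\|u\|_{\mathcal H}^2:=u^{\mathsf T}\Sigma^{-1}u$. This is at most the squared RKHS norm of any extension of $u$ to the underlying cubes.

A *cell of level $j$* is a nonempty intersection of some $\mathcal D_i$ with a cube of the dyadic partition of side $2^{-j}$. We use the levels $0\le j\le J$. For Matérn kernels, let $J:=\lceil\nu^{-1}\log_2N\rceil$ and $b_j:=c_02^{-j\nu}$. For the SE kernel, let $J:=0$ and $b_0:=c_0$. If $c_0\in(0,1]$ is small enough, every cell $Q$ of level $j$ has a *bump* $\psi_Q\ge0$, supported in its subset, such that:

- $\psi_Q\ge b_j$ on $Q$, and $\psi_Q\lesssim b_j$ everywhere;
- each arm lies in the support of at most $3^d$ bumps of level $j$;
- $\|\psi_Q\|_{\mathcal H}\le1$.

For the SE kernel, take $\psi_Q=k(\cdot,0)$. For Matérn kernels, take $b_j$ times a fixed smooth cutoff, rescaled to the cube of $Q$. The spectral density is of order $(1+|\omega|^2)^{-\nu-d/2}$, so for $h\le1$ and $n=\lceil\nu+d/2\rceil$ every smooth, compactly supported $g$ satisfies

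$$\|g\|_{\mathcal H}^2\lesssim h^{-2\nu-d}\big(\|g\|_{L^2}^2+h^{2n}\|\nabla^ng\|_{L^2}^2\big).\tag{1}$$

Taking $h=2^{-j}$ gives the third property.

## 4. The Anchored GCB Algorithm

For a super-arm $A$, called the *anchor*, and $\lambda\ge0$, define the penalty

$$\rho_A:=\lambda\sum_{Q:\ \psi_Q=0\text{ on }A}\psi_Q,$$

where the sum runs over the cells of all levels. The penalty vanishes on $A$ and is larger far from it.

**Algorithm 1: Anchored GCB**

*Data:* the horizon $N$, the parameter $\lambda$, and $B:=2\ell$. Initially $\rho=0$.

For each epoch $e=0,1,\dots$:

1. For each round $t\le N$ with $2^e\le t<2^{e+1}$:
   - compute $U_t:=\hat\mu_{t-1}+\sqrt B\,\hat\sigma_{t-1}$ and the *widths* $w_t:=2\sqrt B\,\hat\sigma_{t-1}$;
   - play $S_t=\mathsf{Oracle}(U_t-\rho)$ and update the posterior;
   - record $x_t:=\max_{a\in S_t}(w_t(a)-\rho(a))_+$.
2. Let $A$ be the super-arm of this epoch with the smallest $x_t$, and set $\rho:=\rho_A$.

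The algorithm calls the oracle once per round. With $\lambda=0$ it is GCB-UCB, run with a constant confidence parameter.

## 5. Finite-Time Regret Analysis

The proofs are in Appendix A.

**Theorem 1** *Under Assumptions 2 and 3, with probability at least $1-\delta$, GCB-UCB satisfies*

$$\mathcal R_N=\tilde{\mathcal O}\Big(\Lambda\min\Big\{\Phi,\ \sqrt{K^pN}+CK^pK_0^{(1+p)/2}\Big\}\Big).$$

*If every $f(S,\cdot)$ is affine, $K_0$ can be replaced by $1$.*

For the SE kernel and $K_0=1$, the bound is $\tilde{\mathcal O}(\Lambda(C+\sqrt N))$ for every $K$, against the earlier $\tilde{\mathcal O}(\Lambda C\sqrt N)$. For Matérn kernels, the exponent of $N$ drops from $(\nu+d)/(2\nu+d)$ to $1/2$. The dependence on $M$ and $1/\delta$ is polylogarithmic.

**Theorem 2** *Under Assumptions 1 and 2, let $\lambda=c\,\delta/(K^2\ell^4)$ for a small enough constant $c>0$. With probability at least $1-\delta$, Anchored GCB satisfies*

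$$\mathcal R_N=\tilde{\mathcal O}\Big(\Lambda\min\Big\{\Phi,\ \sqrt{K(K^2/\delta)^pN}+C(K^2/\delta)^{1+p}\Big\}\Big).$$

**Theorem 3** *Fix either kernel and any $N,C,K$. There are instances with $\Lambda=1$ and $M$ polynomial in $N,C,K$ on which every policy suffers the following regret with probability at least $1/3$. Here $\tilde\Omega$ hides powers of $\log(8NCK)$.*

*(a) With singleton super-arms, and reward equal to the payoff:*
$$\mathcal R_N=\tilde\Omega\big(\sqrt N+\min\{C,N\}\big).$$

*(b) With super-arms of size at most $K$, under Assumptions 1 and 2:*
$$\mathcal R_N=\tilde\Omega\Big(\min\Big\{\Phi,\ \sqrt{K^{1+p}N}+CK^{1+p}\Big\}\Big).$$

Taking $\Lambda=1$ and a fixed confidence $\delta<1/3$, the three theorems determine the optimal regret up to logarithmic factors in the following cases.

| Assumptions | Kernel | Regime | Optimal regret |
|---|---|---|---|
| 2 and 3 | SE | any $K$, with $K_0=1$ or affine $f$ | $\sqrt N+\min\{C,N\}$ |
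| 1 and 2 | SE or Matérn | bounded $K$ | $\sqrt N+\min\{C,N\}$ |
| 1 and 2 | SE | $K\le C$ and $N\ge C^2K^3$ | $\sqrt{KN}$ |
| 1 and 2 | SE or Matérn | unrestricted $K$ | $\Phi$ |

The improvements over $\Phi$ use an exact oracle. With an $(\alpha,\beta)$-approximation oracle and nonnegative rewards, GCB-UCB still has approximation regret $\tilde{\mathcal O}(\Lambda\Phi)$ under Assumptions 1 and 2 (Appendix A.1). For the SE kernel this is $\tilde{\mathcal O}(\Lambda\sqrt{CN})$.

## 6. Related Works

The closest results after Accabi et al. (2018) are those of Nika et al. (2025), for $\ell_1$-Lipschitz rewards, and Sandberg et al. (2025), for sums. Both allow changing arm sets, which we do not. Their bounds are $\tilde{\mathcal O}(\sqrt{\lambda^*KN\gamma_{KN}})$, where $\lambda^*\le K$ is a covariance eigenvalue and $\gamma_{KN}$ is the information gain of the whole arm set. This gain grows with $C$ and, for Matérn kernels, polynomially with $N$. For the SE kernel and a plain sum with one arm from every subset, their bounds already have order $\Lambda\sqrt N$, and we do not improve that case.

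For a single GP and one arm per round, rates beyond the information gain bound of Srinivas et al. (2010) are known. Scarlett (2018) treats dimension one, and Iwazaki (2025) treats smooth kernels in any dimension. Takeno and Iwazaki (2026) reach all $\nu>2$, and Zheng (2026) proves bounds in expectation in that range. These works localize the queries using the geometry of a smooth path near its maximum. We share the aim of localizing, but use no such geometry, which an arbitrary family of super-arms need not have. For independent arms, Lai (1987) and Atsidakou et al. (2023) exploit the rarity of small gaps under the prior.

Several of our tools come from elsewhere:

- Lemma 2 combines the determinant identity of Srinivas et al. (2010) with a projection argument like that of Vakili et al. (2021).
- Lemma 3 is a form of the Gaussian Harnack inequality (cf. Wang, 1997).
- Lemmas 4 and 5 are in the spirit of isolation and winner gap arguments (Mulmuley et al., 1987; Beier and Vöcking, 2006). The counting in Lemma 4 is inspired by Razborov's (1995) proof of the switching lemma.
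- Theorem 3(a) uses standard arguments (cf. Scarlett, 2018). The instance in Theorem 3(b) is related to the random monotone formulas of Talagrand (1996).

## 7. Conclusions

We showed that the cost of handling $C$ GPs can be added to $\sqrt N$ instead of multiplying it, and that $\sqrt N$ is attainable for all Matérn kernels.

Some questions remain open. In Theorem 2, the dependence on $1/\delta$ is polynomial, and the powers of $K$ do not match Theorem 3(b) in general. We do not know whether the factor $K^{p/2}$ in Theorem 1 is needed. We also do not know whether the new rates hold for GCB-TS, or with one call per round to an approximation oracle.

## References

G. M. Accabi, F. Trovò, A. Nuara, N. Gatti, and M. Restelli. When Gaussian processes meet combinatorial bandits: GCB. *EWRL*, 2018.

A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.

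R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

W. Chen, Y. Wang, and Y. Yuan. Combinatorial multi-armed bandit: General framework, results and applications. *ICML*, 2013.

S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.

K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

A. Nika, S. Elahi, and C. Tekin. Contextual combinatorial bandits with changing action sets via Gaussian processes. *TMLR*, 2025.

A. Nuara, F. Trovò, N. Gatti, and M. Restelli. A combinatorial-bandit algorithm for the online joint bid/budget optimization of pay-per-click advertising campaigns. *AAAI*, 2018.

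A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. *Feasible Mathematics II*, 1995.

J. Sandberg, N. Åkerblom, and M. Haghir Chehreghani. Bayesian analysis of combinatorial Gaussian process bandits. *ICLR*, 2025.

J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields*, 1997.

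Y. Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

## Appendix A. Proofs

We rescale the rewards so that $\Lambda=1$. Write $F(x):=r_x^*$, $\Delta(S):=F(\mu)-r_\mu(S)$ and $\Delta_t:=\Delta(S_t)$.

### A.1 Preliminaries

Each variable $\xi_Q:=\psi_Q^{\mathsf T}\Sigma^{-1}\mu/\|\psi_Q\|_{\mathcal H}$ is standard normal, and there are at most $M(J+1)$ cells. By Gaussian tail bounds, for a suitable $L_0\asymp\sqrt\ell$ with $L_0\ge1$, each of the following events fails with probability at most $\delta/8$:

$$E_0:=\{\mu\le U_t\le\mu+w_t\ \ \forall t\le N\},\qquad E_1:=\{|\xi_Q|\le L_0\ \ \forall Q\}.$$

A *scale* is a number $s=2^i/N\le2\sqrt B$, with $i\ge0$ an integer. There are $I\lesssim\ell$ scales, and every width above $1/N$ lies in $(s,2s]$ for one of them.

**Lemma 1** *For a Matérn kernel, let $q:=\lfloor\nu\rfloor+1$. On any cube of side $h\le1$, the feature map of the kernel is within distance $\lesssim h^\nu$ of a vector-valued polynomial of degree less than $q$.*

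**Proof** The feature of $x$ is $\omega\mapsto e^{i\omega\cdot x}$, in the $L^2$ space of the spectral density. Replace it by its Taylor polynomial in $x$ at a corner of the cube when $|\omega|\le1/h$, and by zero otherwise. Since $q>\nu$, the squared error is

$$\lesssim\int\min\{1,|h\omega|^{2q}\}(1+|\omega|^2)^{-\nu-d/2}\,d\omega\lesssim h^{2\nu}.\qquad\blacksquare$$

**Lemma 2** *Let $G$ be a union of $m$ cells of level $j$, let $1\le K'\le K$, and let $0<s\le2\sqrt B$. For any sequence of plays, consider the rounds in which $S_t\cap G$ contains a set of at most $K'$ arms whose squared widths sum to more than $s^2$. Their number is*

$$\tilde{\mathcal O}\Big(ms^{-2}\big(1+(b_j\sqrt{K'}/s)^p\big)\Big).$$

**Proof** Suppose there are $n$ such rounds. Keep only the observations of these sets, and let $\mathbf K$ be their Gram matrix. Discarding observations can only increase posterior variances. The chain rule for determinants and the inequality $\det(\mathbf I+A)\ge1+\operatorname{tr}A$, for $A\succeq0$, give

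$$\log\det(\mathbf I+\sigma^{-2}\mathbf K)\ge n\log\Big(1+\frac{s^2}{4B\sigma^2}\Big)\gtrsim\frac{ns^2}B.$$

For the SE kernel, $T$ observations on $[0,1]^d$ have information gain $\mathcal O(\log^{d+1}T)$ (Srinivas et al., 2010, Theorem 5). The left side is therefore $\lesssim m\ell^{d+1}$.

For Matérn kernels, cover $G$ with $m'\lesssim m(1+(2^{-j}/h)^d)$ cubes of side at most $h$. Project the features orthogonally onto the span of the coefficients of the polynomials of Lemma 1. This writes $\mathbf K$ as a sum of two positive semidefinite matrices, one of rank $\lesssim m'$ and one of trace $\lesssim nK'h^{2\nu}$. Hence the left side is $\lesssim m'\ell+nK'h^{2\nu}$. Take $h^{2\nu}$ to be a small constant times $s^2/(BK')$, and rearrange. ∎

Let $n_Q(s)$ be the number of rounds in which $S_t\cap Q$ contains an arm of width above $s$. For a cell of level $j$, Lemma 2 gives

$$n_Q(s)=\tilde{\mathcal O}\big(s^{-2}(1+(b_j/s)^p)\big).\tag{2}$$

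Summing over the $C$ cells of level $0$ and over the scales,

$$\sum_t\max_{a\in S_t}w_t(a)\le1+\sum_s2s\min\{N,\tilde{\mathcal O}(Cs^{-2-p})\}=\tilde{\mathcal O}(\Phi).\tag{3}$$

**Approximation oracles.** Suppose rewards are nonnegative and the oracle attains $\alpha F(x)$ with probability at least $\beta$. Let $\mathbb E_t$ average over its randomness at round $t$, and let $W_t:=\max_{a\in S_t}w_t(a)$. On $E_0$, GCB-UCB satisfies

$$\alpha\beta F(\mu)\le\mathbb E_tr_{U_t}(S_t)\le\mathbb E_tr_\mu(S_t)+\mathbb E_tW_t.$$

Any $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Applying this to $W_t/(2\sqrt B)$ gives a supermartingale, from which $\sum_t\mathbb E_tW_t\le2\sum_tW_t+4\sqrt B\log(2/\delta)$ with probability at least $1-\delta/2$. By (3), the approximation regret $\sum_t(\alpha\beta F(\mu)-\mathbb E_tr_\mu(S_t))$ is $\tilde{\mathcal O}(\Phi)$.

### A.2 Proof of Theorem 1

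The map $x\mapsto r_x(S)$ is a Gaussian convolution, hence smooth. Its gradient is nonnegative, is supported on $S$, and has $\ell_1$ norm at most $1$. Let $\theta:=\min\{1,\sigma\}/\sqrt\ell$.

**Lemma 3** *Under Assumptions 2 and 3, let $g=\nabla r_x(S)$ and let $u\ge0$ satisfy $\|u_S\|_2\le\theta$. Then both $r_{x+u}(S)-r_x(S)$ and $r_x(S)-r_{x-u}(S)$ lie in*

$$\big[\langle g,u\rangle/5-1/N,\ \ 5\langle g,u\rangle+1/N\big].$$

**Proof** Fix $a\in S$ and $h>0$, and let $H(x):=(r_{x+he_a}(S)-r_x(S))/h$. Then $H\le1$. By Assumption 3, $H$ is the Gaussian convolution of a nonnegative function. Unless $H\equiv0$, the function

$$s\mapsto\log H(x+sv)+s^2\|v_S\|_2^2/(2\sigma^2)$$

is therefore the logarithm of a Laplace transform, and is convex. Compare its values at $0$, $1$ and $T:=\log(5NM)\le\ell$. For any $v$ with $\|v_S\|_2\le\theta$, we get

$$H(x+v)\le e^{1/2}H(x)^{1-1/T}\le5\big(H(x)+e^{-T}\big).$$

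Letting $h\to0$ gives the same inequality for $\partial_ar_x(S)$. Apply it in both directions and integrate along the segments from $x$ to $x\pm u$, using $\|u_S\|_1\le M$. ∎

Let $n:=\lceil c_1\ell\rceil$ with $c_1$ large, and then $\tau:=c_2\ell^{-3/2}$ with $c_2$ small. For a cell $Q$ of level $j$, define

$$\eta_j:=\tau\min\{b_j,K_0^{-1/2}\},\qquad u_Q:=\frac{\eta_j}{b_j}\psi_Q,\qquad G_Q:=F(\mu+u_Q)-F(\mu).$$

For any set $T$ of at most $n$ cells, the vector $u_T:=\sum_{Q\in T}u_Q$ then satisfies

$$\|(u_T)_S\|_2\le\theta\ \ \forall S\in\mathcal S,\qquad\|u_T\|_{\mathcal H}\le1,\qquad|u_T^{\mathsf T}\Sigma^{-1}\mu|\le1\ \text{ on }E_1.\tag{4}$$

The factor $K_0^{-1/2}$ is needed only for the first inequality. For affine $f$, Lemma 3 holds without the norm restriction, so we may set $K_0=1$.

The next lemma is the main step. Let $G'_Q:=G_Q\mathbf 1\{G_Q\ge2/N\}$.

**Lemma 4** *Outside a subset of $E_1$ of probability at most $\delta/8$, on $E_1$ every level $j$ satisfies*

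$$\sum_{Q\text{ of level }j}G'_Q\lesssim\ell^3\eta_j.$$

**Proof** We have $G_Q\lesssim\eta_j$. Fix $j$ and $\gamma=2^i/N$, with $i\ge1$ and $\gamma\lesssim\eta_j$. For $y\in\mathbb R^{\mathcal D}$, let

$$X(y):=\{Q\text{ of level }j:\ F(y+u_Q)\ge F(y)+\gamma\}.$$

Let $g(x)$ be the gradient at $x$ of the reward of the first optimal super-arm at $x$, in a fixed order. Set

$$\mathcal C(x):=\{Q\text{ of level }j:\ \langle g(x),u_Q\rangle\ge\gamma/(10n)\}.$$

Since $\sum_Q\langle g(x),u_Q\rangle\lesssim\eta_j$, there is an $R\ge1$ with $R\lesssim n\eta_j/\gamma$ such that $|\mathcal C(x)|\le R$ for all $x$.

Suppose $T\subseteq X(y)$ and $1\le|T|\le n$, and put $x=y+u_T$. Monotonicity and Lemma 3 give

$$\gamma\le F(x)-F(y)\le5\langle g(x),u_T\rangle+1/N.$$

Thus $T$ contains a cell $Q\in\mathcal C(x)$. We can repeat the argument with $T\setminus\{Q\}$ and $x-u_Q$. Each step has at most $R$ possible outcomes. Hence, for every $x$, at most $R^n$ sets $T$ of size $n$ satisfy $T\subseteq X(x-u_T)$.

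For $|T|=n$, let $A_T$ be the set of $y\in E_1$ with $T\subseteq X(y)$. By the Gaussian shift formula and (4),

$$\mathbb P(\mu\in A_T+u_T)=\mathbb E\Big[\mathbf 1_{A_T}(\mu)\,e^{-u_T^{\mathsf T}\Sigma^{-1}\mu-\|u_T\|_{\mathcal H}^2/2}\Big]\ge e^{-2}\,\mathbb P(\mu\in A_T).$$

No point belongs to more than $R^n$ of the sets $A_T+u_T$. Summing over $T$,

$$\mathbb E\Big[\binom{|X(\mu)|}{n}\mathbf 1_{E_1}\Big]\le e^2R^n.$$

Since $\binom mn\ge(m/n)^n$ for $m\ge n$, we obtain $\mathbb P(E_1,\,|X(\mu)|\ge2nR)\le e^22^{-n}$. Take a union bound over the $\mathcal O(\ell^2)$ pairs $(j,\gamma)$. On the remaining event, $\sum_QG'_Q\le\sum_\gamma2\gamma\cdot2nR\lesssim\ell^3\eta_j$. ∎

**Proof of Theorem 1** Assume $E_0$, $E_1$ and the conclusion of Lemma 4. By optimism,

$$\Delta_t\le r_{\mu+w_t}(S_t)-r_\mu(S_t)\le\max_{a\in S_t}w_t(a).$$

Together with (3), this proves the bound $\tilde{\mathcal O}(\Phi)$.

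For the other bound, we first discard two kinds of rounds. Those with $\Delta_t\le12/N$ contribute at most $12$. Those with $\|(w_t)_{S_t}\|_2>\theta$ contribute $\tilde{\mathcal O}(CK^{p/2})$, by Lemma 2 with $G=\mathcal D$, $j=0$ and $K'=K$.

Consider any other round. Let $g=\nabla r_\mu(S_t)$, write $g(A):=\sum_{a\in A}g_a$, and let $V_s:=\{a\in S_t:w_t(a)>s\}$. Lemma 3 gives

$$\Delta_t\le5\langle g,w_t\rangle+\frac1N\le\frac6N+10\sum_ss\,g(V_s).$$

We can therefore assign the round to a scale $s$ with

$$\Delta_t\le20Is\,g(V_s)\le20Is.\tag{5}$$

Let $j$ be the largest level with $\tau b_j>400IKs$, or $j=0$ if there is none. For Matérn kernels, this choice gives $b_j=\tilde{\mathcal O}(Ks)$, because $b_J\le1/N\le s$. By (2), for either kernel,

$$n_Q(s)=\tilde{\mathcal O}(K^p/s^2)\quad\text{for every cell $Q$ of level $j$.}\tag{6}$$

For each such cell, Lemma 3 also gives

$$G_Q\ge r_{\mu+u_Q}(S_t)-F(\mu)\ge\eta_jg(Q)/5-1/N-\Delta_t.$$

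It follows that $g(Q)\le5(G'_Q+2\Delta_t)/\eta_j$. Let $\mathcal Q_t$ be the set of cells of level $j$ that meet $V_s$. By (5),

$$\Delta_t\le\frac{100Is}{\eta_j}\sum_{Q\in\mathcal Q_t}(G'_Q+2\Delta_t).\tag{7}$$

We split the rounds assigned to $s$ into two cases.

*Case 1: $|\mathcal Q_t|<\eta_j/(400Is)$.* The terms $2\Delta_t$ contribute at most $\Delta_t/2$ to the right side of (7). By Lemma 4 and (6), these rounds have total regret at most

$$\frac{200Is}{\eta_j}\sum_QG'_Q\,n_Q(s)=\tilde{\mathcal O}\big(s\min\{N,K^p/s^2\}\big)=\tilde{\mathcal O}(\sqrt{K^pN}).$$

*Case 2: $|\mathcal Q_t|\ge\eta_j/(400Is)$.* Since $|\mathcal Q_t|\le K$, we have $\eta_j\le400IKs$. By the choice of $j$, either $j=0$ or $\eta_j=\tau K_0^{-1/2}$. In both cases $\eta_j\gtrsim\tau K_0^{-1/2}$, and so $1/s=\tilde{\mathcal O}(K\sqrt{K_0})$.

There are at most $C2^{jd}$ cells of level $j$, and $b_j\ge s$ if $j>0$. Hence (2) gives

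$$\sum_t|\mathcal Q_t|\le\sum_Qn_Q(s)=\tilde{\mathcal O}(Cs^{-2-p}).$$

By (5), these rounds have total regret at most

$$20Is\cdot\frac{400Is}{\eta_j}\cdot\tilde{\mathcal O}(Cs^{-2-p})=\tilde{\mathcal O}\big(CK^pK_0^{(1+p)/2}\big).$$

Summing over the $I$ scales completes the proof. ∎

### A.3 Proof of Theorem 2

At most $D:=3^dK(J+1)\lesssim K\ell$ bumps are nonzero on a given super-arm. Our choice of $\lambda$ ensures $\lambda\le1/L_0$ and $\|\rho_A\|_\infty\le1$. The next lemma holds for all good anchors simultaneously, so it applies however the anchor depends on the data.

**Lemma 5** *Fix $\Delta>0$. Outside a subset of $E_1$ of probability $\lesssim\lambda D^2L_0$, on $E_1$ every $A\in\mathcal S$ with $\Delta(A)\le\Delta$ satisfies*

$$F(\mu-\rho_A)\ge F(\mu)-\Delta/8.$$

**Proof** Let $\kappa:=\Delta/(8D)$ and define

$$\tilde F(x):=\max_{0\le z_Q\le1}\Big\{F\Big(x-2\lambda\sum_Qz_Q\psi_Q\Big)-\kappa\sum_Q(1-z_Q)\Big\}.$$

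This function is non-decreasing, and $F-\Delta/8\le\tilde F\le F$. For the lower bound, take $z_Q=0$ on the bumps that touch an optimal super-arm, and $z_Q=1$ elsewhere.

Let $z$ be a maximizer at $\mu$. If $z_Q\ge1/2$ for every bump that vanishes on $A$, then $F(\mu-\rho_A)\ge\tilde F(\mu)$, and the claim holds.

Otherwise, some $\psi_Q$ vanishes on $A$ and has $z_Q<1/2$. Let $F_{-Q}$ be the optimal reward among the super-arms on which $\psi_Q$ vanishes. Increasing $z_Q$ by $1/2$ shows that the following event occurs:

$$\mathcal B_Q:=\big\{\tilde F(\mu+\lambda\psi_Q)\ge\tilde F(\mu)+\kappa/2\ \text{ and }\ F(\mu)\le F_{-Q}(\mu)+\Delta\big\}.$$

It remains to bound $\sum_Q\mathbb P(\mathcal B_Q\cap E_1)$. Let $\mathcal N_Q$ be the event that $\tilde F(\mu-s\psi_Q)<\tilde F(\mu)$ for some $s>0$. If it occurs, $\psi_Q$ touches every super-arm that attains $\tilde F(\mu)$. Therefore $\sum_Q\mathbb P(\mathcal N_Q)\le D$.

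Write $\mu=\mu^\perp+\xi_Q\psi_Q/\|\psi_Q\|_{\mathcal H}$, where $\mu^\perp$ is independent of $\xi_Q$, and condition on $\mu^\perp$. Then $F_{-Q}(\mu)$ is constant, and on $\mathcal B_Q$ we have

$$F_{-Q}(\mu)-\Delta/8\le\tilde F(\mu)\le F_{-Q}(\mu)+\Delta.$$

Since $\|\psi_Q\|_{\mathcal H}\le1$, two values of $\xi_Q$ in $\mathcal B_Q$ at distance at least $\lambda$ give values of $\tilde F$ that differ by at least $\kappa/2$. A set of such values that are pairwise $\lambda$ apart thus has at most $1+18D$ elements. So the section of $\mathcal B_Q$ has Lebesgue measure $\lesssim\lambda D$.

If $\xi$ belongs to this section, then $\mathcal N_Q$ holds whenever $\xi_Q\ge\xi+\lambda$. If also $|\xi|\le L_0$, the standard normal density $\varphi$ satisfies

$$\varphi(\xi)\le e^4L_0\int_{\xi+\lambda}^{\xi+\lambda+1/L_0}\varphi\le e^4L_0\,\mathbb P(\mathcal N_Q\mid\mu^\perp).$$

Hence $\mathbb P(\mathcal B_Q\cap E_1)\lesssim\lambda DL_0\,\mathbb P(\mathcal N_Q)$. Sum over $Q$. ∎

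**Proof of Theorem 2** Let $\rho_e$ be the penalty of epoch $e$, and let $L_e:=F(\mu)-F(\mu-\rho_e)\le1$. On $E_0$ we have $U_t-\rho_e\le\mu+x_t$ on $S_t$. Therefore

$$r_\mu(S_t)+x_t\ge r_{U_t-\rho_e}(S_t)\ge F(\mu-\rho_e),\quad\text{that is,}\quad\Delta_t\le L_e+x_t.\tag{8}$$

In particular, every anchor has gap at most $1+2\sqrt B$. Apply Lemma 5 to the $\mathcal O(\ell)$ values $\Delta=2^i/N$ that cover this range. The total failure probability is $\lesssim\lambda K^2\ell^{7/2}$, which is at most $\delta/2$ for small $c$. On the remaining part of $E_0\cap E_1$, every anchor $A$ satisfies

$$F(\mu)-F(\mu-\rho_A)\le\Delta(A)/4+1/N.$$

Let $X_e$ be the sum of the $x_t$ over epoch $e$, and let $X:=\sum_eX_e$. By (8) and the choice of the anchor,

$$L_{e+1}\le\tfrac14\big(L_e+2^{-e}X_e\big)+1/N.$$

The first epoch has no penalty, and so no loss. Multiplying by $2^{e+1}$ and summing gives $\sum_e2^eL_e\le X+4$. Then (8) yields $\mathcal R_N\le2X+4$.

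By (3), $X=\tilde{\mathcal O}(\Phi)$. For the other bound, the first round and the rounds with $x_t\le1/N$ contribute $\tilde{\mathcal O}(1)$. In any other round, let the arm $a$ attain $x_t$, and let $s$ be the scale with $w_t(a)\in(s,2s]$. Then $x_t\le2s$ and $\rho_e(a)<2s$. Fix the epoch and the scale.

*Case 1: $2s>\lambda b_0$.* By (2) at level $0$, these rounds contribute $\tilde{\mathcal O}(Cs^{-1-p})=\tilde{\mathcal O}(C\lambda^{-1-p})$.

*Case 2: $2s\le\lambda b_0$.* Let $j$ be the largest level with $\lambda b_j\ge2s$. For Matérn kernels, $b_j\lesssim s/\lambda$. Since $\rho_e(a)<\lambda b_j$, the bump of the level-$j$ cell containing $a$ touches the anchor. There are at most $3^dK$ such cells. By (2), these rounds contribute

$$\tilde{\mathcal O}\big(s\min\{N,K\lambda^{-p}s^{-2}\}\big)=\tilde{\mathcal O}\big(\sqrt{K\lambda^{-p}N}\big).$$

Sum over epochs and scales, and substitute the value of $\lambda$. ∎

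### A.4 Proof of Theorem 3

Here $\ell:=\log(8NCK)$. Any unused subset consists of one arm that belongs to no super-arm.

**Proof of part (a)** Take two arms of one subset, so close that their difference $Y$ has standard deviation $\epsilon=c/\sqrt N$. This difference is independent of their average. Compare with the environment in which both arms pay that average. The KL divergence between the joint laws of $Y$ and the history is at most $N\epsilon^2/(8\sigma^2)$.

In the second environment the plays are independent of $Y$. So, with probability above $0.45$, the more frequently played arm is worse by at least $\epsilon/10$. For small $c$, Pinsker's inequality gives regret at least $N\epsilon/20$ with probability at least $1/3$. This also covers bounded $C$.

For large $C$, take one arm per subset. Choose $z\lesssim\sqrt{\log C}$ with $\mathbb P(\mu(a)\ge z)=3/C$. Some arm exceeds $z$ with probability at least $0.95$, while $\mathbb P(\mu(a)\ge z-1/z)\lesssim1/C$. The mean of a newly pulled arm is independent of the past. For small $c$, with probability at least $0.9$, the first $\lfloor cC\rfloor$ pulls therefore all have mean below $z-1/z$. This gives regret $\tilde\Omega(\min\{C,N\})$. Take the harder of the two instances. ∎

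**Proof of part (b)** Fix $\epsilon$, with $N^{-1/2}\lesssim\epsilon$, below a small constant. Set $L:=c_1\ell$ with $c_1$ large. Until Step 6, assume that $\min\{K,C\epsilon^{-p}\}$ exceeds a sufficiently large multiple of $\ell^4$. Let $W$ be the integer part of a small constant times this minimum, and put

$$\varrho:=\epsilon/L,\qquad b:=W\varrho.$$

**Step 1: the arms.** We build $m=Wn_0$ *sites*, in $W$ groups of $n_0$ sites each. Site $j$ has two values $x_j,x'_j$, each a convex combination of $\mathcal O(1)$ coordinates of $\mu$. We require three properties.

- **(S1)** We can write $\mu=\mu^0+\sum_j\xi_j\phi_j$, where the $\xi_j$ are independent standard normals, independent of $\mu^0$. The vector $\phi_j$ vanishes except at one arm $a_j$, the *probe*, where it is $\mathcal O(\epsilon)$. The probe enters only $x'_j$, and $x'_j=\bar x_j+\epsilon\xi_j$. Thus $x_j$ and $\bar x_j$ are functions of $\mu^0$.
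- **(S2)** The standard deviation of $x'_j-x_j$ is $\lesssim\epsilon$.
- **(S3)** Within a group, the standard deviation of $x_j-x_{j'}$ is at most a small constant times $b/\sqrt\ell$.

Property (S3) is automatic if $n_0=1$, or if $W\epsilon$ exceeds a large multiple of $\ell^2$.

For the SE kernel, use one subset per site. Put $x_j=\mu(a)$ and $x'_j=\mu(a_j)$, for two arms with $1-k(a,a_j)^2=\epsilon^2$. Conditioning on $\mu(a)$ gives (S1) and (S2).

For Matérn kernels, let $q$ be as in Lemma 1. A *patch* with $n$ sites is a cube of side $H\asymp hn^{1/d}$. It contains a tensor grid of $q^d$ arms with spacing $\asymp H$. For each site, it also contains a row of $q+1$ arms with spacing $h$. All these arms are at least $h$ away from each other and from the boundary.

On a row, let $\mathsf E$ and $\mathsf O$ be the probability vectors with weights $2^{1-q}\binom qi$ on the even and on the odd positions $i$, respectively. They agree on polynomials of degree less than $q$. Lagrange interpolation gives signed weights $\mathsf I$ on the grid, with $\|\mathsf I\|_1\lesssim1$, that agree with them on these polynomials. Let $\mathsf U$ be uniform on the grid. For a small constant $\vartheta>0$, the values

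$$x_j:=\langle\mathsf U+\vartheta(\mathsf E-\mathsf I),\mu\rangle,\qquad x'_j:=\langle\mathsf U+\vartheta(\mathsf O-\mathsf I),\mu\rangle$$

are convex combinations.

The probe is position $1$ of the row. Let $\phi_j$ be a smooth bump around it, with radius $h/3$ and height a small constant times $h^\nu$. The supports are disjoint, so (1) gives $\|\sum_jt_j\phi_j\|_{\mathcal H}^2\le\sum_jt_j^2$ for all real $t_j$. Equivalently, $\Sigma\succeq\sum_j\phi_j\phi_j^{\mathsf T}$. This proves (S1) for a suitable $h\asymp\epsilon^{1/\nu}$. Lemma 1 gives (S2). It also shows that, within a patch, $x_j-x_{j'}$ has standard deviation $\lesssim H^\nu\asymp\epsilon n^{1/p}$.

When $W\epsilon$ exceeds a large multiple of $\ell^2$, we use patches with one site and group them arbitrarily. Otherwise each group is one patch. In that case (S3) and $H\le1$ allow $n_0\asymp(W/\ell^2)^p$. The patches fit into the $C$ cubes as long as $m$ is at most a small constant times $C\epsilon^{-p}$.

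For either kernel we can thus arrange $\log m\lesssim\ell$ and, for a large constant $c_2$,

$$m=\tilde\Omega\big(\min\{C\epsilon^{-p},K^{1+p}\}\big),\qquad m\gtrsim C\epsilon^{-p}\ \text{ if }K\epsilon\ge c_2\ell^2.\tag{9}$$

For a suitable $o\asymp\epsilon\sqrt\ell$, the following event $\mathcal E$, which depends only on $\mu^0$, has probability at least $0.99$:

$$|x_j|\lesssim\sqrt\ell,\qquad|\bar x_j-x_j|\le o\quad\text{for all }j,\qquad|x_j-x_{j'}|\le b\quad\text{within groups}.$$

From now on we add the constant $o$ to $x'_j$ and $\bar x_j$, so that $x_j\le\bar x_j\le x_j+2o$ on $\mathcal E$. Let $\Xi$ be an event of the form $\{\max_j|\xi_j|\le c\sqrt\ell\}$ with probability at least $0.99$. Set $y_j:=\max\{x_j,x'_j\}$.

**Step 2: the super-arms.** A *word* $\omega$ consists of a site $j_i$ from each group $i\le W$ and thresholds $z\in\mathbb R^W$. Draw a Poisson process of words, independent of $\mu$. Its intensity $\mathfrak m$ is the uniform probability on the choice of sites times $\prod_ib^{-1}e^{z_i/b}\,dz_i$.

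Keep the words with $\sum_iz_i\le3Wb$ and $\max_i|z_i|\le R$, where $R$ is a large multiple of $\sqrt\ell+b\ell$. Their expected number is at most $(2e^3R/b)^W$. With probability at least $0.99$, we can therefore give each of them a distinct set of $W$ *label* arms, from a pool of size $\mathcal O(WR/b)$. Place the labels where every $\phi_j$ vanishes, using a spare subset for the SE kernel. Then $M$ is polynomial in $N,C,K$.

Let $n_1$ be a large multiple of $L\sqrt\ell$. For each kept word and each $T\subseteq\{1,\dots,W\}$ with $|T|\le n_1$, create a super-arm with expected reward

$$\min\Big\{\min_{i\notin T}(x_{j_i}-z_i),\ \min_{i\in T}(x'_{j_i}-z_i)\Big\}.$$

It consists of the labels of the word and the arms in this formula. Distinct pairs $(\omega,T)$ give distinct sets. Each has $\mathcal O(W)\le K$ arms, of which at most $n_1$ are probes. The reward is monotone and $1$-Lipschitz, and it is at most

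$$G_\omega:=\min_i(y_{j_i}-z_i).$$

**Step 3: the optimum is high.** Given $\mu$, direct integration gives

$$\mathfrak m\{G_\omega\ge v\}=Ze^{-v/\varrho},\qquad Z:=\prod_{i=1}^W\frac1{n_0}\sum_{j\in\text{group }i}e^{y_j/b}.$$

Condition on $\mu^0\in\mathcal E$, and define $v$ by $\mathbb E[Z\mid\mu^0]\,e^{-v/\varrho}=30$. We have $\|\nabla_\xi Z\|_2^2\le W(\epsilon/b)^2Z^2=(L^2/W)Z^2$. The Gaussian Poincaré inequality and Chebyshev's inequality give $Z\ge\mathbb E[Z\mid\mu^0]/2$ with probability at least $0.99$.

In that case, the number of words with $G_\omega\ge v+\varrho$ is Poisson with mean at least $15/e$. It is positive with probability at least $0.99$. Pick one such word uniformly. Its slacks $s_i:=y_{j_i}-z_i-v-\varrho$ are independent exponential variables of mean $b$, independent of its sites.

On $\Xi$ we have $y_j-x_j\lesssim\epsilon\sqrt\ell$, which is at most $b$. So the set $T:=\{i:s_i<y_{j_i}-x_{j_i}\}$ has expected size $\lesssim L\sqrt\ell$. Each of the bounds $|T|\le n_1$ and $\max_is_i\le b\log(100W)$ holds with probability at least $0.99$.

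The definition of $v$ and the event $\mathcal E$ give $|Wv-\sum_ix_{j_i}|\le2Wb$. It follows that $\sum_iz_i\le3Wb$ and $|z_i|\le R$, so the word is kept. The super-arm $(\omega,T)$ has reward at least $v+\varrho$. Collecting the seven failure probabilities, with probability at least $0.93$ the labels exist and

$$F(\mu)\ge v+\varrho.\tag{10}$$

**Step 4: the candidates are spread out.** Call a word *good* if $G_\omega\ge v$. Given $\mu^0\in\mathcal E$, let $\pi_\omega$ be the probability that $\omega$ is good. This event depends only on the $\xi_j$ with

$$j\in\mathcal J_\omega:=\{j_i:\ x_{j_i}<z_i+v\}.$$

Under the probability measure $\pi_\omega\,\mathfrak m(d\omega)/30$, the pairs $(j_i,u_i)$, with $u_i:=z_i+v$, are independent. Each has density proportional to $e^{u/b}\,\mathbb P(y_j\ge u\mid\mu^0)$. On $\mathcal E$, we have $\mathbb E[e^{y_j/b}\mid\mu^0]=e^{x_j/b}(1+\mathcal O(\epsilon\sqrt\ell/b))$. So each site of a group is chosen with probability $\lesssim1/n_0$. Given the site $j$,

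$$\mathbb P(u>x_j)=1-\frac{e^{x_j/b}}{\mathbb Ee^{y_j/b}}\lesssim\frac{\epsilon\sqrt\ell}b,\qquad\mathbb P(u>\bar x_j)=\frac{e^{\bar x_j/b}\,\mathbb E[e^{\epsilon(\xi_j)_+/b}-1]}{\mathbb Ee^{y_j/b}}\gtrsim\frac\epsilon b.$$

By the first bound, a fixed site belongs to $\mathcal J_\omega$ with probability $\lesssim L\sqrt\ell/m$. Each index with $u_i>\bar x_{j_i}$ contributes a factor of at most $1/2$ to $\pi_\omega$. By the second bound, the mean of $\pi_\omega$ is therefore at most $(1-c\epsilon/b)^W\le e^{-cL}\le m^{-2}$, provided $c_1$ is large.

Call a word *light* if $\pi_\omega\le1/m$. Let $q_j$ be the sum of $\pi_\omega$ over the light words of the process with $j\in\mathcal J_\omega$. Then $\mathbb Eq_j\lesssim\ell^{3/2}/m$, and the exponential formula for Poisson processes gives $\mathbb Ee^{mq_j}\le e^{2m\mathbb Eq_j}$. By Markov's inequality and a union bound, with probability at least $0.97$,

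$$\sum_\omega\pi_\omega\lesssim1,\qquad\sum_{\omega\text{ not light}}\pi_\omega\lesssim\frac1m,\qquad\max_jq_j\lesssim\frac{\ell^{3/2}}m.\tag{11}$$

None of these events involves the policy. By averaging, we can fix a realization of the words for which $\mathcal E$, $\Xi$, (10) and (11) hold together with probability at least $0.9$.

**Step 5: good words are rarely played.** Consider any policy during the first

$$N':=\min\big\{N,\ \lfloor cm/(\epsilon^2\ell^4)\rfloor\big\}$$

rounds, where $c$ is small. Condition on a $\mu^0\in\mathcal E$ satisfying (11), and on $\Xi$. The $\xi_j$ remain independent, and $\omega$ is good with probability at most $2\pi_\omega$. Let $Y_\omega$ be the fraction of these rounds spent on $\omega$, and let $N_j$ be the number of observations of the probe $a_j$.

Given $\xi$, form $\xi'$ by redrawing the coordinates in $\mathcal J_\omega$ conditionally on $\omega$ being good. By (S1), the KL divergence from the law of the history under $\xi$ to that under $\xi'$ is $\lesssim\epsilon^2\ell\sum_{j\in\mathcal J_\omega}\mathbb E[N_j\mid\xi]$. The inequalities of Pinsker and Jensen give

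$$\mathbb E[Y_\omega\mid\omega\text{ good}]-\mathbb EY_\omega\lesssim\Big(\epsilon^2\ell\sum_{j\in\mathcal J_\omega}\mathbb EN_j\Big)^{1/2}.$$

We have $\sum_\omega Y_\omega=1$ and $\sum_jN_j\le n_1N'$. Apply the last inequality to the light words, and use $Y_\omega\le1$ for the others. By (11) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{\omega\text{ good}}Y_\omega\lesssim\frac1m+\Big(\epsilon^2\ell\sum_jq_j\,\mathbb EN_j\Big)^{1/2}\lesssim\frac1m+\sqrt{\frac{N'\epsilon^2\ell^4}m}.$$

With our constants, the left side is at most $0.1$. So, with conditional probability at least $0.8$, half of the rounds or more use words that are not good. Under (10), each of these rounds costs at least $\varrho$. With overall probability at least $0.7$,

$$\mathcal R_N\ge N'\varrho/2=\tilde\Omega\big(\min\{N\epsilon,\,m/\epsilon\}\big).\tag{12}$$

It remains to put the expected rewards in the form $\mathbb Ef$ required by Section 2. Convolve each reward $r$ with a probability density $\chi$ whose Fourier transform is smooth and compactly supported. Scale $\chi$ so that $r$ changes by at most $\varrho/4$. This preserves Assumptions 1 and 2, and loses at most a factor of two in (12).

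Define the Schwartz function $\chi'$ by $\widehat{\chi'}(\zeta)=\hat\chi(\zeta)e^{\sigma^2|\zeta|^2/2}$, and let $f:=r*\chi'$. The Gaussian average of $f$ is exactly $r*\chi$. The realized reward is a function of the observed payoffs, so it reveals nothing further.

**Step 6: choice of $\epsilon$.** If $K\lesssim\ell^4$, the claimed bound is $\tilde{\mathcal O}(\sqrt N+\min\{C,N\})$ and follows from part (a). Assume otherwise. Let $\epsilon_*:=\Phi/N$, so that $N^{-1/2}\le\epsilon_*\le1$ and $N\epsilon_*^{2+p}\le C$. We use (9) and (12) twice, with a small constant $c$.

- The choice $\epsilon=c\min\{\epsilon_*,\sqrt{K^{1+p}/N}\}$ gives regret $\tilde\Omega(\min\{\Phi,\sqrt{K^{1+p}N}\})$.
- The choice $\epsilon=\max\{c\epsilon_*,\,c_2\ell^2/K\}$ gives regret $\tilde\Omega(\min\{\Phi,CK^{1+p}\})$.

The construction does not apply if the chosen $\epsilon$ has $C\epsilon^{-p}\lesssim\ell^4$. In that case the corresponding target is

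$$\tilde{\mathcal O}\big(\min\{N\epsilon,C\epsilon^{-1-p}\}\big)\le\tilde{\mathcal O}\big(\sqrt{NC\epsilon^{-p}}\big)=\tilde{\mathcal O}(\sqrt N),$$

and it again follows from part (a). Taking the harder of the two instances proves the theorem. ∎
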